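# Optimal Sizes of Memoryless ε-Pareto Archivers Based on Threshold Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this work we ask whether a better update rule can reduce the bound of order $\epsilon^{-k}$ that Schütze, Laumanns, Coello Coello, Dellnitz and Talbi proved for their convergent archiver with $k$ objectives. We consider all deterministic archivers which store nothing but the archive, discard members dominated by the new input, and approximate every past input within $\epsilon$, whatever the range of the inputs. They may access the objectives only by comparing differences with multiples of a fixed fraction $\epsilon/K$. Let $N$ be the range of each objective in units of $\epsilon$. For $k\ge4$, every such archiver holds at least $(1-o(1))N^k$ points on some input sequence as $N\to\infty$, so the known archiver is optimal including the leading constant. For $k=3$ we prove a lower bound of order $N^3$, with a constant depending on the archiver. For $k=2$ we give a convergent archiver in this class of size $O(N)$.

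**Key-words:** multi-objective optimization, archiving, $\epsilon$-dominance, lower bounds.

## 1 Introduction

A stochastic search algorithm for a continuous multi-objective problem can keep only some of the points it generates. Its archive should be small, approximate everything seen so far, and move toward the Pareto set.

Laumanns et al. [5] meet all three demands with a fixed grid in objective space. If each of the $k$ objectives has range $N$ in units of the tolerance, their archive has $O(N^{k-1})$ members. Schütze et al. [9] study two archivers which use no grid and only compare points with one another. The first also has size $O(N^{k-1})$, but it may stop short of the Pareto set. The second, *ArchiveUpdate2*, always replaces dominated members and therefore converges. Its size bound, however, is of order $N^k$ [9, Theorem 4.3]. Grid-free archivers were developed further in [10, 11], and surveys are given in [6, 7].

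An input sequence on which ArchiveUpdate2 grows large does not show that the extra factor $N$ is necessary, since another rule might thin out crowded regions. The general impossibility results known to us concern other questions. Knowles and Corne [4] show that a bounded archive cannot always be an optimal approximation of its inputs, and Bringmann and Friedrich [2] limit the hypervolume attainable at a fixed capacity. For the number of points needed at a given tolerance, we know of no lower bound for a class of grid-free archivers beyond the packing bound $\Omega(N^{k-1})$.

The goal of this paper is to find the optimal size in the class described in the abstract and in Definition 2.1, which contains ArchiveUpdate2. The results are as follows.

| objectives | lower bound for every archiver $U$ in the class | upper bound |
|---|---|---|
| $k=2$ | $\lceil N\rceil$ | $2\lceil 2N\rceil$, new archiver (Theorem 3.1) |
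| $k=3$ | $c_UN^3$ for large $N$ (Theorem 5.3) | $(N+1)^3$, ArchiveUpdate2 |
| $k\ge4$ | $(1-o(1))N^k$ (Theorem 5.1) | $(N+1)^k$, ArchiveUpdate2 |

The lower bounds use the fact that an archiver without memory must be correct for every history which could have led to its archive. We construct arbitrarily dense clusters in which each member is indispensable for some such history. The use of indistinguishable histories is familiar from comparison-based streaming algorithms [3], and Lemma 4.1(c) resembles the region equivalence for timed automata [1].

## 2 Background

In the following we identify solutions with their objective vectors in $\mathbb R^k$, which are to be minimized. We scale the objectives so that the tolerance is $\epsilon=\mathbf 1=(1,\dots,1)$. This is the tolerance of the acceptance test, which is called $\epsilon/3$ in [9].

Inequalities between vectors are componentwise. We write $x\prec y$ if $x\le y$ and $x\ne y$, and $x\prec_\epsilon y$ if $x-\epsilon\prec y$. We say that $x$ *covers* $y$ if $x\le y+\mathbf 1$. Further, $X^\uparrow:=\{y: x\le y\text{ for some }x\in X\}$.

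An *archiver* $U$ assigns to a point $p\in\mathbb R^k$ and a finite set $A\subset\mathbb R^k$ a set $U(p,A)\subset A\cup\{p\}$. It starts from the empty archive and receives its inputs one at a time. The archive is a set without labels or order.

**Definition 2.1** An archiver is *admissible* if the following hold.

- **(A1)** After every finite input sequence in $\mathbb R^k$, each input is covered by a member of the archive.
- **(A2)** If $a\in A$ and $p\prec a$, then $a\notin U(p,A)$.
- **(A3)** For some $K\in\mathbb N$, the selection depends only on the outcomes of the tests
$$x_i-y_i\le j/K\qquad(x,y\in A\cup\{p\},\ 1\le i\le k,\ j\in\mathbb Z).$$
That is, $U(\varphi(p),\varphi(A))=\varphi(U(p,A))$ for every injection $\varphi:A\cup\{p\}\to\mathbb R^k$ which preserves all outcomes.

By $\mathrm{size}_U(N)$ we denote the supremum of the archive sizes over all finite input sequences in $[0,N]^k$.

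Property (A1) is the guarantee of [9, Lemma 3.4], and (A2) is the replacement rule behind the convergence result [9, Theorem 3.5]. Property (A3) allows any finite family of dominance, approximate dominance and maximum norm tests with rational thresholds. The outcomes may be processed in an arbitrary way.

## 3 The Algorithms

Algorithm 1 restates ArchiveUpdate2 for a single input.

**Algorithm 1** $A:=\mathit{Update}(p,A)$

1. **if** no $a\in A$ satisfies $a\prec_\epsilon p$, or some $a\in A$ satisfies $p\prec a$, **then**
2. $\quad A:=\{a\in A: p\not\prec a\}\cup\{p\}$

It is admissible, and its size is at most $(N+1)^k$ by the argument of [9, Theorem 4.3]. Indeed, once a point of a half-open unit cube has been accepted, every point of that cube is $\epsilon$-dominated by a member forever. Hence each cube enlarges the archive at most once.

For two objectives we propose to add a thinning step.

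**Algorithm 2** $A:=\mathit{UpdateThin}(p,A)$, for $k=2$

1. $A:=\mathit{Update}(p,A)$
2. **while** there are $a,b,c\in A$ with $a_1<b_1<c_1\le a_1+1/2$ **do**
3. $\quad$ remove the leftmost such $b$ from $A$

**Theorem 3.1** *Let $k=2$ and $N>0$.*

*(a) Algorithm 2 is admissible and has size at most $2\lceil2N\rceil$. Every admissible archiver has size at least $\lceil N\rceil$.*

*(b) Let the inputs form a dense subset of a compact set $Y$ all of whose weak Pareto points are Pareto points. Then the archives of Algorithm 2 converge in the Hausdorff distance to a finite set of Pareto points which covers $Y$.*

**Proof:** (a) Properties (A2) and (A3) are clear. We show that the following invariants hold.

- (i) No input dominates a member.
- (ii) Every input is $\epsilon$-dominated by a member, and every present or former member is $\epsilon/2$-dominated by a member.

Line 1 preserves (ii), since members are only replaced by dominating points. If an earlier input dominates $p$, then $p$ dominates no member by (i) and is $\epsilon$-dominated by (ii), so it is rejected. Thus line 1 preserves (i), and so does line 3.

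It remains to check (ii) in line 3. By (i) we have $a_2>b_2>c_2$. Let $y$ be an input with $b\prec_{\theta\epsilon}y$, where $\theta\in\{1/2,1\}$. If $y_1\ge a_1$, then $c_1-\theta\le y_1$ and $c_2-\theta<y_2$, so $c\prec_{\theta\epsilon}y$. If $y_1<a_1$, then $y_2>a_2$ by (i). Since also $a_1-\theta<b_1-\theta\le y_1$, we get $a\prec_{\theta\epsilon}y$. This proves (ii), and hence (A1).

After each update, an interval of length $1/2$ contains the first coordinates of at most two members. This gives the upper bound. For the lower bound, take $\lceil N\rceil$ inputs $(t,N-t)$ whose parameters differ by more than $1$. None covers another, so all must be kept.

(b) By (ii), each half-open square of side $1/2$ enlarges the archive in line 1 at most once. Thus the size is eventually constant, and from then on an update replaces at most one member, by a dominating point. The members form finitely many bounded monotone sequences, which converge. The limits cover all inputs, and hence $Y$. If a point of $Y$ were smaller than a limit in both coordinates, so would be some input, contrary to (i). Hence the limits are weak Pareto points, and so Pareto points. ∎

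## 4 Forcing an Archiver to Keep Points

From now on let $k\ge3$, let $U$ be admissible, and put $\eta:=1/K$.

A *state* is an archive produced by some finite input sequence. For a state $A$, let $R(A)$ be the set of all $y$ such that some sequence producing $A$ contains an input $p\le y$. Then
$$R(A)\subset A^\uparrow-\mathbf 1,\qquad R(U(p,A))\supset R(A)\cup\{p\}.\tag{1}$$
For a tuple $I$ of distinct coordinates, let $\pi_I$ be the projection onto them. For finite $X\subset\mathbb R^I$ define
$$H_I(X):=\bigcup\{\pi_IR(A): A\text{ is a state with }\pi_IA\subset X^\uparrow\}.$$
Thus an archive which may have seen a point projecting outside $H_I(X)$ cannot project into $X^\uparrow$. For $X\subset\mathbb R^k$ we write $H_I(X)$ for $H_I(\pi_IX)$. We omit $I$ if it consists of all coordinates. By $\lceil x\rceil_\eta$ we denote $x$ with every coordinate rounded up to $\eta\mathbb Z$.

**Lemma 4.1** *Let $X,Y\subset\mathbb R^I$ be finite.*

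*(a) $H_I(X)$ is upward closed and $X^\uparrow\subset H_I(X)\subset X^\uparrow-\mathbf 1$. If $X\subset Y^\uparrow$, then $H_I(X)\subset H_I(Y)$.*

*(b) Translates of states are states, and $R$ and $H_I$ commute with translations.*

*(c) Let $\lceil X\rceil_\eta\subset\lceil Y\rceil_\eta^\uparrow$, and let no point of $Y$ have a coordinate in $\eta\mathbb Z$. Then $0\in H_I(X)$ implies $0\in H_I(Y)$.*

*(d) If all points of $X$ have their first coordinate in $\eta\mathbb Z$, then for every $z$ the number $\sup\{r:(-r,z)\in H_I(X)\}$, if finite, lies in $\eta\mathbb Z$.*

**Proof:** Part (a) follows from (1), since every singleton is a state. Now let $g(x)=(g_1(x_1),\dots,g_k(x_k))$, where the $g_i$ are increasing bijections of $\mathbb R$ with $g_i(t+\eta)=g_i(t)+\eta$. Such a map preserves all tests in (A3). It therefore maps runs to runs and commutes with $R$ and $H_I$. This gives (b).

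For (c), choose $g$ fixing $\eta\mathbb Z$ pointwise and moving all other coordinates occurring in $X$ close to their rounded values. Then $gX\subset Y^\uparrow$ and $g(0)=0$. For (d), note that a map $g_1$ fixing $\eta\mathbb Z$ can move $-r\notin\eta\mathbb Z$ anywhere within its component of $\mathbb R\setminus\eta\mathbb Z$. ∎

A point $x\in X$ is *exposed* in $X$ if no other point of $X$ covers it. The set $X$ is *separated* if all its points are exposed. To *feed* $X$ means to present its points in any order.

**Lemma 4.2** *Let $X$ be finite and let $A\subset X^\uparrow$ be a state. Feeding $X$ turns $A$ into a state $A'\subset X$ with $R(A')\supset R(A)$. A point $x\in X$ belongs to $A'$ if it is exposed in $X$, or if $\pi_IR(A)\not\subset H_I(X\setminus\{x\})$ for some $I$. In particular, a separated set $X$ is a state with $R(X)=H(X)$.*

**Proof:** Each point of $A\setminus X$ is dominated by a point of $X$, so $A'\subset X$ by (A2). Exposed points are kept by (A1). If $x\notin A'$, then $\pi_IR(A)\subset\pi_IR(A')\subset H_I(X\setminus\{x\})$. For the last claim, apply this to all states $A\subset X^\uparrow$, including $\emptyset$. ∎

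The next lemma realizes the sets $H_I(X)$ for all pairs $I$ in a single state. For $k=3$ it needs three auxiliary points. Given integers $N\ge1$ and $M\ge2$, let $g^i$ have $i$-th coordinate $-M$ and both other coordinates $N+2$. Put $\Gamma:=\{g^1,g^2,g^3\}$ for $k=3$, and $\Gamma:=\emptyset$ for $k\ge4$.

**Lemma 4.3** *There is an $M$, depending only on $U$, with the following property. For every $N$ and every finite $X\subset[0,N]^k$ there is a state $B\subset(X\cup\Gamma)^\uparrow$ with $H_I(X)\subset\pi_IR(B)$ for all pairs $I$.*

**Proof:** The case $k=3$ is proved in the Appendix. Let $k\ge4$ and $X=\{x^1,\dots,x^n\}$. For each unordered pair $I$ and each $j$, make a copy of $x^j$. Raise its first coordinate outside $I$ to $N+2+2j$, and its other coordinates outside $I$ to $N+2+2(n-j)$.

The set $B$ of all copies is separated. Copies for the same pair are separated by two raised coordinates. For different pairs, each copy has a raised coordinate in which the other is at most $N$.

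Let $y\in H_I(X)$, say $y\in\pi_IR(A)$ with $\pi_IA\subset(\pi_IX)^\uparrow$. Translate $A$ upward in the coordinates outside $I$ until $A\subset B^\uparrow$. Then $y\in\pi_IH(B)=\pi_IR(B)$. ∎

**Definition 4.4** Let $X,X'\subset[0,N]^k$ be finite with $X\subset X'^\uparrow$. A point $x\in X'$ is *held* in the step $X\to X'$ if
$$H_I(X)\not\subset H_I\big((X'\setminus\{x\})\cup\Gamma\big)$$
for some pair $I$. The step is *forced* if every point of $X'$ is held or is exposed in $X'$.

**Lemma 4.5** *Let $\emptyset=X_0\to X_1\to\dots\to X_n$ be forced steps. Feeding the sets $X_j\cup\Gamma$ in turn produces exactly the archives $X_j\cup\Gamma$, and*
$$H_I(X_j)\subset\pi_IR(X_j\cup\Gamma)\quad\text{for all pairs }I.\tag{2}$$
*In particular, $\mathrm{size}_U(N+M+2)\ge|X_n|$.*

**Proof:** The points of $\Gamma$ are always exposed and cover no point of $[0,N]^k$. Thus the claim holds for $j=0$. Assume it for $j$.

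Let $A\subset(X_{j+1}\cup\Gamma)^\uparrow$ be any state with $H_I(X_j)\subset\pi_IR(A)$ for all pairs $I$. By Lemma 4.2, feeding $X_{j+1}\cup\Gamma$ turns $A$ into $X_{j+1}\cup\Gamma$. Taking $A=X_j\cup\Gamma$ determines the next archive. Taking for $A$ the state which Lemma 4.3 provides for $X_{j+1}$ proves (2) for $j+1$. ∎

The histories of this second state may have a very large range. They are never presented to the archiver, which merely cannot rule them out.

Next we construct dense sets of held points. Put
$$s:=1+\eta,\qquad\delta:=\eta/5,\qquad\Sigma:=\{(\tau,-\tau):0<\tau<\delta\}.$$
For a point or a set $P$ in the plane, let $P^-:=P-(2\delta,2\delta)$.

**Lemma 4.6** *Let $I$ be an ordered pair, and let $\Omega\subset(\eta\mathbb Z)^2$ contain no point $\le(1,1)$. There are finite sets $Y\subset\Omega$ and $S\subset[-2\delta,2]^2$ and a point $v\in S\cap[0,1]^2$ with the following property. For every finite $C\subset v+\Sigma$ there is a $\gamma\in(0,\delta)$ such that each $x\in S\cup C$ has a point $y$ with*
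$$y\in H_I(Y^-\cup S\cup\{x\}),\qquad y+(\gamma,\gamma)\notin H_I\big(Z\cup((S\cup C)\setminus\{x\})\big)$$
*for all finite $Z\subset(\Omega^-)^\uparrow$.*

**Proof:** Call a finite set $P\subset(\eta\mathbb Z)^2$ *good* if $0\in H_I(P^-)$. For instance, $\{0\}$ is good. Let $\Lambda:=\{0,\eta,\dots,s\}^2$. Among all finite $Y\subset\Omega$ and $W\subset\Lambda$ for which $Y\cup W$ is good, choose a pair minimizing $|W^\uparrow\cap\Lambda|$. We may assume that $W$ consists of its minimal elements. By Lemma 4.1(a), $W$ contains a point $v\le(1,1)$. For $w\in W$ put $W_w:=(W^\uparrow\cap\Lambda)\setminus\{w\}$. By minimality,
$$Y'\cup W_w\text{ is not good for any finite }Y'\subset\Omega.\tag{3}$$

Let $S:=\{v\}\cup(W\setminus\{v\})^-$. The points of $C\cup\{v\}$ have the form $v+(\tau,-\tau)$ with $0\le\tau<\delta$. Choose $\gamma>0$ such that $2\gamma$ is smaller than $\delta$ and than the distance between any two of these parameters.

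If $x=v+(\tau,-\tau)\in C\cup\{v\}$, put $w:=v$. If $x=w^-$ with $w\in W\setminus\{v\}$, put $\tau:=0$. In both cases let $y:=(\tau+\gamma,-\tau+\gamma)$. Let $y'$ be $y$ or $y+(\gamma,\gamma)$, so that $y'\in(-2\delta,2\delta)^2$. Subtracting $y'$ and rounding up sends

- $p^-$ to $p$, for every $p\in(\eta\mathbb Z)^2$,
- $v+(\tau,-\tau)$ to $v$,
- every other point of $C\cup\{v\}$ to $v+(\eta,0)$ or $v+(0,\eta)$, both of which lie in $W_w$.

None of these differences has a coordinate in $\eta\mathbb Z$. Since $Y\cup W$ is good, Lemma 4.1(b) and (c) give the first assertion. The set $Z\cup((S\cup C)\setminus\{x\})$ is sent into $(Y'\cup W_w)^\uparrow$ for some finite $Y'\subset\Omega$. Hence Lemma 4.1(c) and (3) give the second. ∎

**Corollary 4.7** *For every ordered pair $I$ there are a finite set $S_0\subset[-2,2]^2$ and numbers $\alpha,\beta\in[0,2]$ such that, for all large $D$, the set*
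$$F:=S_0\cup\{(-D,\alpha),(\beta,-D)\}$$
*has the following property. For every finite $C\subset\Sigma$ there is a $\gamma>0$ such that each $x\in F\cup C$ has a point $y$ with*
$$y\in H_I(F\cup\{x\}),\qquad y+(\gamma,\gamma)\notin H_I\big(Z\cup((F\cup C)\setminus\{x\})\big)\tag{4}$$
*for all finite $Z$ containing no point $\le(4,4)$.*

**Proof:** Apply Lemma 4.6 with $\Omega=\{p\in(\eta\mathbb Z)^2:p\not\le(1,1)\}$. Then $(\Omega^-)^\uparrow$ consists of the points having a coordinate $\ge s-2\delta$. Put $S_0:=S-v$, $\alpha:=s-2\delta-v_2$ and $\beta:=s-2\delta-v_1$.

After translation by $v$, the two added points and $Z$ lie in $(\Omega^-)^\uparrow$. For large $D$, each point of $Y^-$ also lies above one of the two. This settles $x\in S_0\cup C$. For an added point $x$ take $y:=x$. If $D\ge4$, no other point covers $x+(\gamma,\gamma)$, so Lemma 4.1(a) applies. ∎

We call $F$ a *frame* for $I$, and $y$ a *witness* of $x$. By (4), no point of a frame dominates another.

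## 5 Bounds on the Archive Sizes

With four objectives there are two disjoint pairs of coordinates. One pair holds new points temporarily, while we move them to a permanent cluster in the other.

**Theorem 5.1** *Let $k\ge4$ and let $U$ be admissible. Then*
$$\liminf_{N\to\infty}\ \mathrm{size}_U(N)/N^k\ge1.$$

**Proof:** Let $F=\{f^1,\dots,f^n\}\subset[-E,2]^2$, with $E\ge1$, be a frame for the pair $(3,4)$. Apply Lemma 4.6 to the pair $(1,2)$ and
$$\Omega=\{p\in(\eta\mathbb Z)^2:p_1\ge0,\ p\not\le(1,1)\},$$
obtaining $Y$, $S$ and $v$. Choose an integer $D\ge2$ with $Y\subset\{(0,s),(s,-D)\}^\uparrow$, and put $P:=S\cup\{(0,s)^-\}$. Let $m\in\mathbb N$ and $T:=sm+5$. We use three kinds of points. Coordinates which are not specified are $0$.

*Frame points.* These are $(T+2j,\,T+2(n-j),\,f^j)$ for $1\le j\le n$.

*Particles.* For each $(a,b,u)\in\{0,\dots,m-1\}^k$, where $u$ has $k-2$ entries, choose a different $\tau\in(0,\delta)$ and let
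$$x(a,b,u):=\big(s(a,b)+v+(\tau,-\tau),\ 5\cdot\mathbf 1+su\big).$$
To *store* a particle means to lower its coordinates $3,4$ to $(\tau,-\tau)$.

*Pegs.* For $0\le a\le m$, group $a$ has one peg for each $z\in P$. Its coordinates $3,4$ are $(T+2j,-E-2j)$, where the integer $j\ge1$ encodes $(a\bmod3,z)$ injectively. Its coordinates $1,2$ are $s(a,b)+z$ *in position $b$*, and $(sa,-D)^-$ when it is *parked*.

The first step creates the frame points and the parked group $m$, which together form a separated set. Then, for $a=m-1,\dots,0$, we proceed as follows.

1. For $b=m-1,\dots,0$:
   - (i) Create group $a$ in position $b$, or move it there.
   - (ii) Add the particles $x(a,b,u)$, one per step, in decreasing lexicographic order of $u$.
   - (iii) Store these particles in one step.
2. Park group $a$, and in the same step drop group $a+3$ if it exists.

Points only move downward, and dropped pegs are dominated by the newly parked ones. Hence $X\subset X'^\uparrow$ in each step. We check that the steps are forced.

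*Pegs are exposed.* By coordinates $3,4$, a peg can be covered only by a peg with the same $j$. Two such pegs coexist only if one is an unparked peg of some group $a$ and the other a parked peg of group $a+3$. The latter is larger in coordinate $1$ by at least $3s-2\delta-2>1$. The former is larger in coordinate $2$ by at least $D\ge2$.

*A particle is exposed when it is added.* Pegs exceed it by more than $1$ in coordinate $3$, and frame points do so in coordinate $1$. Every earlier particle has a larger entry in its index $(a,b,u)$, and exceeds it in that coordinate by at least $s-\delta>1$.

*Frame points and previously stored particles are held in $(3,4)$.* All points other than frame points and stored particles have third coordinate at least $5$, so (4) applies.

*The remaining particles in (ii) and (iii) are held in $(1,2)$.* Their projections are present before the step. Take $s(a,b)$ as the origin of this plane. The particles with the current $(a,b)$ project to distinct points of $v+\Sigma$. Group $a$ projects onto $P$, and the parked group $a+1$ projects to a point $\le(s,-D)^-$. Hence the upward closure of the projection contains $Y^-\cup S$. Apart from $S$ and the current particles, everything projects into
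$$(\Omega^-)^\uparrow=\{x_1\ge s-2\delta\}\cup\{x_1\ge-2\delta,\ x_2\ge s-2\delta\}.$$
Thus Lemma 4.6 applies.

All points lie in a cube of side $sm+O(1)$, which we may translate to the origin. By Lemma 4.5, $\mathrm{size}_U(sm+O(1))\ge m^k$. The lower limit is therefore at least $(1+1/K)^{-k}$. Since (A3) remains true when $K$ is replaced by a multiple, the claim follows. ∎

For $k=3$ only one coordinate lies outside a pair, so a frame cannot in general be introduced as a separated set. The following lemma lets us build it point by point.

**Lemma 5.2** *Let $I$ be an ordered pair and $u_1<\dots<u_p$. There are numbers $D_0\ge2$ and $0=h_0>h_1>\dots>h_p$, with gaps at least $2$, such that the following holds. Let $u_0\le u_1-D_0$ and $1\le j\le p$, and let every point $z$ of a finite set $Z$ satisfy $z_1>u_j$ or $z_2\ge h_{j-1}$. Then*
$$H_I(\{(u_0,0),(u_j,h_j)\})\not\subset H_I(Z).$$

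**Proof:** For integers $\ell\ge2$ and $d\ge0$ let
$$Q(\ell,d):=\{(0,-d),(-d,\ell)\},\qquad\sigma(\ell,d):=\sup\{r:(-r,0)\in H_I(Q(\ell,d))\}.$$
By Lemma 4.1, $\sigma$ takes values in $\{0,\eta,\dots,1\}$. Let $r:=\min_\ell\max_d\sigma(\ell,d)$, and let the minimum be attained at $\ell_0$. Recursively put $t_j:=h_{j-1}-\ell_0$, choose $d_j$ with $\sigma(-t_j,d_j)\ge r$, and put $h_j:=t_j-d_j$. Let $D_0:=\max(2,d_1,\dots,d_p)$.

For every $\gamma>0$, the point $y:=(u_j-r+\gamma,t_j)$ lies in
$$H_I\big((u_j,t_j)+Q(-t_j,d_j)\big)\subset H_I(\{(u_0,0),(u_j,h_j)\}).$$
For small $\gamma$ and large $d$ we have $Z\subset((u_j+2\gamma,t_j)+Q(\ell_0,d))^\uparrow$. Since $\sigma(\ell_0,d)<r+\gamma$, it follows that $y\notin H_I(Z)$. ∎

**Theorem 5.3** *Let $k=3$ and let $U$ be admissible. Then there is a $c_U>0$ with $\mathrm{size}_U(N)\ge c_UN^3$ for all large $N$.*

**Proof:** Let $I_1=(2,3)$, $I_2=(1,3)$ and $I_3=(2,1)$, and let $i(c)$ be the second entry of $I_c$. Take a frame for $I_c$. The second coordinates of its points other than $(\beta,-D)$ are distinct and do not depend on $D$. Apply Lemma 5.2 to these numbers and the pair $(i(c),c)$, and choose $D$ so large that $u_0=-D$ is allowed. Give the frame points, in order of increasing $i(c)$-th coordinate, the $c$-th coordinates $h_0,h_1,\dots$ This defines a set $G_c\subset\mathbb R^3$.

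Choose an integer $E$ with $G_1,G_2,G_3\subset[-E,E]^3$, and let $L:=2E+5$. A point is *at site* $q\in\mathbb Z^3$ if it lies in $Lq+[-E,E]^3$. If one point has a larger site coordinate than another, it is larger by at least $5$ in that coordinate. By "$G_c$ at $q$" we mean $Lq+G_c$. For $m\in\mathbb N$ we work in the cube $[-2L,(2m+5)L]^3$, with $\Gamma$ translated accordingly.

Given a translate $o+G_c$, call a point $x$ *attached* to it if $\pi_{I_c}(x-o)\in\Sigma$, and *far* from it if $\pi_{I_c}(x-o)\not\le(4,4)$. The points of $\Gamma$ will always be far. We use three observations.

*Holding.* Let $o+G_c$ belong to both sets of a step. Let all other points of the new set be far, or attached with distinct projections. By (4), the points of $o+G_c$ are held, and so is each attached point whose projection was present before the step.

*Sliding.* From this situation, move $o$ downward along one coordinate of $I_c$, in steps of length at most the $\gamma$ of (4), leaving all other points fixed. Far points stay far. If the attached points initially had relative projections $C$, their relative projections stay in $C^\uparrow$. The margin $(\gamma,\gamma)$ in (4) shows that the moving points are held in each step.

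*Building.* Suppose all present points have $i(c)$-th site coordinate larger than $q_{i(c)}$. Add the points of $G_c$ at $q$ one per step, in the order $h_0,h_1,\dots$ The first point and the newest point are exposed. The others are held in the pair $(i(c),c)$ by Lemma 5.2. Note that each point of $\Gamma$ exceeds the cube in one of these two coordinates.

We first build $G_3$ at $(0,0,2m+4)$, and then $G_1$ at $(m+1,0,2m+2)$. For $t=2m,2m-2,\dots,2$ we then do the following, giving each new particle its own $\tau\in(0,\delta)$.

1. Build $G_2$ at $(m,m+1,t)$.
2. Slide $G_1$ to $(m+1,0,t)$.
3. For $a=m,\dots,1$:
   - (i) For $b=m,\dots,1$, add a particle $L(a,b,t)+(\tau,\tau,-\tau)$.
   - (ii) In one step, move these $m$ particles to $L(a,0,t)+(\tau,\tau,-\tau)$.
   - (iii) If $a>1$, slide $G_2$ to $(a-1,m+1,t)$.
4. Replace $G_2$, and $w^{t+2}$ if present, by the point $w^t:=L(-1,m,t-1)$, which dominates them.
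5. In one step, move the $m^2$ particles of this round to $L(0,0,t)+(-\tau,\tau,-\tau)$.

Again $X\subset X'^\uparrow$ in each step. The point $w^t$ is exposed by its first coordinate. A particle is exposed when it is added, because every other point has some larger site coordinate.

Each $G_c$ is far from the other two by its $c$-th coordinate. The point $w^t$ is far from $G_1$ and $G_3$ by its second coordinate, and from the next $G_2$ by its third. A particle is far from each $G_c$ except as follows.

- It is attached to $G_2$ from its creation until $G_2$ slides on or is removed.
- It is attached to $G_1$ from the end of step 3(ii) until $G_1$ slides on.
- It is attached to $G_3$ from the end of step 5.

During the two slides just mentioned, the particle is one of the points left behind, and at their end it is far. Hence the three observations apply to all points of the $G_c$ throughout.

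Finally, the move in 3(ii) preserves $\pi_{I_2}$ and the move in step 5 preserves $\pi_{I_1}$. So, after its creation, a particle is held by $G_2$ up to and including 3(ii), then by $G_1$ up to and including step 5, and by $G_3$ afterwards. All steps are therefore forced. Lemma 4.5 gives $\mathrm{size}_U((2m+7)L+M+2)\ge m^3$, where $L$ and $M$ do not depend on $m$. ∎

**Remarks 5.4**

(a) The large archives are not transient. Let $X$ be the last set of either construction, and continue with arbitrary inputs from $(X\cup\Gamma)^\uparrow$. Relative to the frame which finally holds them, the $m^k$ particles project onto a set $C\subset\Sigma$. Apply Corollary 4.7 to $C\cup(C\pm(\theta,-\theta))$ for small $\theta>0$. By (1) and (2), the witness of $x\in C$ lies in $\pi_IR(A)$ for every later archive $A$. By (4), $A$ has a member projecting into $x+[0,\theta)^2$. These squares are disjoint, so the size never falls below $m^k$.

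(b) Neither (A2) nor (A3) can be dropped. The first archiver of [9] satisfies (A1) and (A3), and the grid archiver of [5], with additive boxes, satisfies (A1) and (A2). Both have size $O(N^{k-1})$.

(c) The absence of further memory is also essential. If the first input is stored separately forever, the grid of [5] can be anchored at it, and all box comparisons reduce to tests as in (A3). Thus for $k\ge3$ a single permanent reference point lowers the optimal size from order $N^k$ to order $N^{k-1}$.

## 6 Conclusion and Future Work

We have determined the optimal order of the worst-case size of admissible archivers for every $k\ge2$. Within this class, the bound of [9, Theorem 4.3] can be lowered by a factor of order $N$ for two objectives. Its exponent cannot be lowered for three or more. For four or more objectives with equal normalized ranges, its leading constant cannot be lowered either.

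The optimal constants for $k=2$ and $k=3$ remain open. Our lower bounds do not cover archivers which know the range in advance, or which give up (A1) and rely on regions being sampled again. It would also be interesting to know whether they survive when (A3) is weakened to translation invariance, which would admit rules based on volumes or Euclidean distances.

## 7 Appendix

Here we prove Lemma 4.3 for $k=3$. We use Ramsey's theorem [8]: if the $4$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $4$-element subsets of one color.

**Step 1: Choice of $M$.** For a coordinate $i$, let $j<j'$ be the other two. For an integer $\mu\ge2$ and even positive integers $z<h<z'<h'$, put
$$\Delta_i(\mu,h,h'):=\{0,\ -\mu e_i+he_j,\ -\mu e_i+h'e_{j'}\},$$
$$\rho_i(\mu;z,h,z',h'):=\sup\{r:-re_i+ze_j+z'e_{j'}\in H(\Delta_i(\mu,h,h'))\},$$
where $e_1,e_2,e_3$ are the unit vectors. By Lemma 4.1, $\rho_i$ takes values in $\{0,\eta,\dots,1\}$ and is nondecreasing in $\mu$.

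Ramsey's theorem gives infinite sets $T_2\supset T_3\supset\cdots$ of even positive integers such that each $\rho_i(\mu;\cdot)$ is constant on the increasing quadruples from $T_\mu$. These constants are nondecreasing in $\mu$. Hence there are $M\ge2$ and $r_1,r_2,r_3$ such that they equal $r_i$ for all $\mu\ge M$.

**Step 2: Towers.** Let $X\subset[0,N]^3$ have $n$ points. For $n=0$ take $B=\Gamma$, so assume $n\ge1$. Choose $\gamma\in(0,1/2]$ such that points of $X$ which differ in a coordinate differ there by at least $2\gamma$.

Put $M':=M+N+1$. Choose an infinite set $T\subset T_{M'}$ with $\min T\ge N+4n+2$ and with $t'\ge2t+M$ for all $t<t'$ in $T$. On quadruples from $T$ we have
$$\rho_i(M;\cdot)=\rho_i(M';\cdot)=r_i.\tag{5}$$
Call the 3rd, 6th, 9th, … elements of $T$ *levels*. Assign the first $2n+1$ levels to coordinate $1$, the next $2n+1$ to coordinate $2$, and the next $2n+1$ to coordinate $3$. Let $h_j^*$ be the top level of coordinate $j$. For $i\ne j$, the *guard* $g^{ij}$ is $g^i$ with its $j$-th coordinate raised to $h_j^*$.

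A *$c$-column* is a set obtained from points of $X$ by raising coordinate $c$ to distinct levels of $c$ below $h_c^*$. A point $q$ of the column is a *record in coordinate $i\ne c$* if $q_i<p_i$ for all $p$ in the column with $p_c<q_c$. A *tower* consists of the six guards and one, possibly empty, $c$-column for each $c$, such that every column point is a record in some coordinate. In a tower, the guards are exposed and cover no other point.

*Claim.* Every tower $W$ is a state. If $q\in W$ is a record in coordinate $i$, there is a $y\in R(W)$ such that $y\notin H(W'\setminus\{q\})$ for every tower $W'$ in which $q$ is a record in coordinate $i$.

To prove this, select a record coordinate $i$ for each column point, using the prescribed one for the given point. For $q$ in the $c$-column, obtain $\tilde q$ by raising the coordinate other than $i$ and $c$ to $N+2+2\nu$, where $\nu$ is the number of higher points in the column. Let $\tilde W$ consist of these points and the guards.

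Each $\tilde q$ has one coordinate in each of the ranges $[0,N]$, $[N+2,N+4n]$ and $[N+4n+2,\infty)$. Points with different arrangements of these ranges do not cover each other. Points with the same arrangement are ordered oppositely in their two raised coordinates, with gaps at least $2$. The guards remain exposed and cover no other point. So $\tilde W$ is separated, and $R(\tilde W)=H(\tilde W)$.

Now fix a column point $q$. To simplify notation let $i=1$; the other cases are identical. For $j=2,3$, let $h_j$ be the least level of coordinate $j$ above $q_j$, and let $z_j<z_j'$ be its two immediate predecessors in $T$. Then $N+2\le\tilde q_j\le z_j$. Put
$$y:=\tilde q+(\gamma-r_1,z_2,z_3).$$
The three points of $\tilde q+\Delta_1(M,h_2^*,h_3^*)$ lie in $\{\tilde q,g^{12},g^{13}\}^\uparrow$. By (5), $y\in H(\tilde W)=R(\tilde W)$.

Let $W'$ be a tower in which $q$ is a record in coordinate $1$, and let $p\in W'\setminus\{q\}$. If $p_1>q_1$, then $p_1\ge q_1+2\gamma$. Otherwise $p$ is $g^{12}$ or $g^{13}$, a higher point in the column of $q$, or a point in the other one of the columns $2$ and $3$. In each of these cases $p_2\ge h_2$ or $p_3\ge h_3$. All coordinates are at least $-M$, and $q_1+2\gamma-M'\le-M$. With $o:=(q_1+2\gamma,-M,-M)$ we therefore have
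$$W'\setminus\{q\}\subset\big(o+\Delta_1(M',h_2,h_3)\big)^\uparrow,\qquad y-o\le(-r_1-\gamma,\,z_2',\,z_3').$$
By (5), $y\notin H(W'\setminus\{q\})$.

This applies in particular to $W'=W$ and to every column point $q$. By Lemma 4.2, feeding $W$ turns $\tilde W$ into $W$, and $R(W)\supset R(\tilde W)$. The Claim follows.

**Step 3: The state $B$.** For each $c$, let $i,i'$ be the other two coordinates. Choose points $x^1,\dots,x^p\in X$ representing the distinct minimal elements of $\pi_{(i,i')}X$, ordered so that coordinate $i$ increases and coordinate $i'$ decreases. The *high copy* of $x^j$ has coordinate $c$ raised to the $(n+j)$-th level of $c$. The *low copy* has it raised to the $(n+1-j)$-th level.

High copies are records in $i'$, and low copies are records in $i$. Hence the guards and all high copies, for all three values of $c$, form a tower $W^0$. Likewise, the guards and all low copies form a tower $B\subset(X\cup\Gamma)^\uparrow$.

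Let $I$ be a pair and $y\in H_I(X)$, say $y\in\pi_IR(A)$ with $\pi_IA\subset(\pi_IX)^\uparrow$. Translate $A$ upward in the remaining coordinate until $A\subset(W^0)^\uparrow$, and feed $W^0$. The result is a state $W\subset W^0$ with $y\in\pi_IR(W)$. It contains the guards, so it is a tower.

Now treat the three columns in turn. For $j=1,\dots,p$, let $W'$ arise from the current tower $W$ by adding the low copy of $x^j$ and removing its high copy if present. Then $W\subset W'^\uparrow$. The remaining high copies in this column are still records in $i'$, because all points below them have smaller indices. The low copies are still records in $i$. Thus $W'$ is a tower.

The new point is the lowest of its column, and so it is exposed in $W'$. Every other column point of $W'$ is a record in the same coordinate in $W$ and in $W'$. By the Claim and Lemma 4.2, feeding $W'$ turns $W$ into $W'$.

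After all these steps the state is $B$, and hence $y\in\pi_IR(B)$. Since $B$ depends on neither $I$ nor $y$, the proof is complete. ∎

## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science*, 126:183–235, 1994.

[2] K. Bringmann and T. Friedrich. Convergence of hypervolume-based archiving algorithms. *IEEE Transactions on Evolutionary Computation*, 18(5), 2014.

[3] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *Proceedings of PODS*, 2020.

[4] J. Knowles and D. Corne. Bounded Pareto archiving: theory and practice. In *Metaheuristics for Multiobjective Optimisation*. Springer, 2004.

[5] M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10(3):263–282, 2002.

[6] M. Li, M. López-Ibáñez, and X. Yao. Multi-objective archiving. arXiv:2303.09685, 2023.

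[7] M. López-Ibáñez, J. Knowles, and M. Laumanns. On sequential online archiving of objective vectors. In *Proceedings of EMO*, 2011.

[8] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30:264–286, 1930.

[9] O. Schütze, M. Laumanns, C. A. Coello Coello, M. Dellnitz, and E.-G. Talbi. Convergence of stochastic search algorithms to finite size Pareto set approximations. INRIA Research Report 6063, 2006. Journal version in *Journal of Global Optimization*, 41, 2008. Numbering refers to the report.

[10] O. Schütze, M. Laumanns, E. Tantar, C. A. Coello Coello, and E.-G. Talbi. Convergence of stochastic search algorithms to gap-free Pareto front approximations. In *Proceedings of GECCO*, 2007.

[11] O. Schütze and C. Hernández. *Archiving Strategies for Evolutionary Multi-objective Optimization Algorithms*. Springer, 2021.
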